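\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\HHH}{\boldsymbol{\mathcal{H}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\oo}[2]{\left]#1,#2\right[}
\newcommand{\co}[2]{\left[#1,#2\right[}
\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\Nash}{Nash}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\osc}{osc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=2pt}
\numberwithin{equation}{section}

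\begin{document}

\title{\sffamily Existence of Minimization Criteria for a\\
Modular Convex Nash Equilibrium Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We ask when the equilibria of a modular convex Nash problem are the constrained minimizers of a function that does not depend on the players' constraint sets. For quadratic network couplings, this happens in dimension at least two exactly when the network is reversible. On the real line it happens exactly when a circular pattern is absent from the graph, and deciding this is coNP-complete. Two results on nonlinear couplings are also proved.

\section{Introduction}

Let $I=\{1,\ldots,p\}$ be a set of players. Player $i$ selects a point $x_i$ in a nonzero real Hilbert space $\HH_i$, and these choices form a profile $x\in\HHH=\bigoplus_{i\in I}\HH_i$. We write $(y_i;x_{\smallsetminus i})$ for the profile obtained by replacing $x_i$ with $y_i$, and $\Gamma_0(\HH_i)$ for the set of proper lower semicontinuous convex functions on $\HH_i$.

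In the modular model of B\`ui and Combettes \cite{Bui22}, the loss of player $i$ is assembled from an individual term $\varphi_i\in\Gamma_0(\HH_i)$, a smooth coupling term $f_i$, and shared nonsmooth terms. When the shared terms are absent, the set of equilibria is
\begin{equation}
\Nash(\varphi)=\big\{x\in\HHH\mid(\forall i\in I)\;\;
x_i\in\Argmin\big(\varphi_i+f_i(\,\cdot\,;x_{\smallsetminus i})\big)\big\}.
\end{equation}
Some instances of this model are minimization problems and others are not. Both kinds occur within \cite[Example~3.2]{Bui22}, where each player is confined to a closed convex set $C_i$ with projector $P_{C_i}$, and the equilibria are the solutions to
\begin{equation}
\label{e:net}
(\forall i\in I)\quad x_i=P_{C_i}\Big(\sum_{j\neq i}\omega_{ij}x_j\Big).
\end{equation}
Indeed, if $\omega_{ij}=1/(p-1)$, these solutions are the minimizers of $\sum_{i<j}\|x_i-x_j\|^2$ over $C_1\times\cdots\times C_p$ \cite[Section~3]{Bail12}. On the other hand, suppose that \eqref{e:net} reads $x_i=P_{C_i}x_{i+1}$ with indices modulo $p\geq3$, in dimension at least two. Baillon, Combettes, and Cominetti \cite[Theorem~2.3]{Bail12} proved that no function plays this role for all choices of the sets. Once the two systems are seen as members of one family, it is natural to ask where the dividing line lies.

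\begin{problem}
\label{prob:1}
Let $(f_i)_{i\in I}$ be real-valued functions on $\HHH$ with the following properties:
\begin{enumerate}[label={\rm[\alph*]}]
\item
Each function $f_i(\,\cdot\,;x_{\smallsetminus i})$ is convex and differentiable. Its gradient at $x_i$ is denoted by $G_ix$.
\item
The operator $G\colon x\mapsto(G_ix)_{i\in I}$ is monotone and continuous.
\end{enumerate}
A \emph{box} is a product $C$ of nonempty closed convex sets $C_i\subset\HH_i$, and $\Nash(C)$ is the set of equilibria obtained when each $\varphi_i$ is the indicator function of $C_i$. The task is to decide whether there exists a \emph{criterion}, that is, a function $\Phi\colon\HHH\to\RR$ such that
\begin{equation}
\Nash(C)=\Argmin_C\Phi\quad\text{for every box }C.
\end{equation}
We also ask whether there exists a \emph{full criterion}, that is, a function $\Psi\colon\HHH\times\RR^p\to\RR$ such that, for every choice of $\varphi_i\in\Gamma_0(\HH_i)$, $\Nash(\varphi)$ is the set of minimizers of $x\mapsto\Psi(x,(\varphi_i(x_i))_{i\in I})$ over $\dom\varphi_1\times\cdots\times\dom\varphi_p$.
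\end{problem}

No regularity is imposed on $\Phi$ or $\Psi$, and $\Psi(\,\cdot\,,0)$ is a criterion whenever $\Psi$ is a full criterion. Merit functions such as those of \cite{Heus09} are not criteria, since they are built from the constraint sets. The potentials of game theory \cite{Mond96} need only record unilateral deviations, whereas a criterion must be globally minimized by every equilibrium on every box. Necessary conditions for ordinal potentials in smooth games are given in \cite{Ewer20}. For scalar network games, \cite{Baye23} shows that a quadratic best-response potential exists exactly when the weights are symmetrizable, and obtains a potential when the matrix of absolute weights has spectral radius less than one. We know of no earlier classification of the networks that admit a criterion.

Section~\ref{sec:ex} describes the network model and gives examples. Section~\ref{sec:nl} treats nonlinear couplings. We prove there that only weighted potential games have a full criterion, but that every strongly monotone scalar game with strategic complements has a continuous criterion. Section~\ref{sec:net} contains the main result, Theorem~\ref{t:main}, which solves Problem~\ref{prob:1} in every dimension for all the quadratic couplings of \cite[Examples~3.1 and~3.2]{Bui22}.

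\section{Notation}

Our reference for convex analysis is \cite{Livre1}. By Fermat's rule, $x\in\Nash(\varphi)$ if and only if $-G_ix\in\partial\varphi_i(x_i)$ for every $i$. In particular, for a point $x$ in a box $C$,
\begin{equation}
\label{e:vi}
x\in\Nash(C)\quad\Leftrightarrow\quad
(\forall i\in I)(\forall y_i\in C_i)\;\;\scal{y_i-x_i}{G_ix}\geq0.
\end{equation}
Every criterion $\Phi$ satisfies
\begin{equation}
\label{e:strict}
\big[\,x\in\Nash(C)\;\text{ and }\;y\in C\smallsetminus\Nash(C)\,\big]
\quad\Rightarrow\quad\Phi(x)<\Phi(y).
\end{equation}

The space $\RR^p$ is ordered componentwise, with lattice operations $\vee$ and $\wedge$. Its canonical basis is $(e_i)_{i\in I}$, and $\one$ is a vector of ones. For $J\subset I$, $\RR^J$ is the subspace of vectors that vanish outside $J$, and $A_J$ is the principal submatrix of a matrix $A$ indexed by $J$. A nonnegative matrix $A$ is stochastic if $A\one=\one$. In this case $\osc x=\max_ix_i-\min_ix_i$ satisfies Dobrushin's inequality
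\begin{equation}
\label{e:dob}
\osc(Ax)\leq\big(1-\delta(A)\big)\osc x,\quad\text{where}\quad
\delta(A)=\min_{a,b\in I}\sum_{j\in I}\min\{A_{aj},A_{bj}\}.
\end{equation}
The Perron--Frobenius theorem is used freely.

\section{Instances of Problem~\ref{prob:1}}
\label{sec:ex}

\begin{example}[networks]
\label{ex:net}
Suppose that all the spaces $\HH_i$ equal $\HH$. Let $W=(\omega_{ij})$ be a nonnegative $p\times p$ matrix with zero diagonal, set $M=\mathrm{Id}-W$, and write $(Mx)_i=x_i-\sum_j\omega_{ij}x_j$ for $x\in\HHH$. Assume that there are numbers $\kappa_i>0$ such that
\begin{equation}
\label{e:mon}
(\forall v\in\RR^p)\quad\sum_{i\in I}\kappa_iv_i(Mv)_i\geq0,
\end{equation}
and set $f_i(x)=\kappa_i\|(Mx)_i\|^2/2$. Then $G_ix=\kappa_i(Mx)_i$, $G$ is monotone, and $\Nash(C)$ is the solution set of \eqref{e:net}. Every coupling in \cite[Example~3.1]{Bui22} has an operator $G$ of this form, as is seen by averaging the weights attached to each player. Condition \eqref{e:mon} holds with $\kappa_i=1$ if the row and column sums of $W$ are at most $1$. It also holds if $W$ is irreducible and stochastic and $\kappa$ is its stationary distribution, since the sum then equals $\frac12\sum_{i,j}\kappa_i\omega_{ij}(v_i-v_j)^2$.

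The network is \emph{reversible} if there are numbers $\lambda_i>0$ such that $\lambda_i\omega_{ij}=\lambda_j\omega_{ji}$ for all $i$ and $j$. Draw an arc $j\to i$ when $\omega_{ij}>0$. A \emph{class} is a strongly connected component $J$ of this graph, and it is \emph{critical} if $W_J$ has spectral radius $1$. Given angles $\theta_i\in\RR/2\pi\ZZ$, the \emph{gap} of the arc $j\to i$ is the representative of $\theta_i-\theta_j$ in $\co{0}{2\pi}$. A \emph{seating} of $J$ is a family $(\theta_i)_{i\in J}$ for which every arc within $J$ has its gap in $\co{0}{\pi}$. The class $J$ is \emph{circular} if it has a nonconstant seating.
\end{example}

In the next three examples, indices are taken modulo $p\geq3$. The statements about criteria follow from the results of Section~\ref{sec:net}.

\begin{example}[cycles]
\label{ex:cyc}
Let $0<\omega\leq1$ and consider $x_i=P_{C_i}(\omega x_{i+1})$. This network is not reversible, so it has no criterion if $\dim\HH\geq2$. Now let $\HH=\RR$. If $\omega=1$, then $I$ is critical and $\theta_i=-2\pi i/p$ is a seating, so again there is no criterion. If $\omega<1$, Proposition~\ref{p:semi} shows that $\sum_i|x_i-\omega x_{i+1}|$ is a criterion.
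\end{example}

\begin{example}[biased ring]
Let $0<\omega<1$ and consider $x_i=P_{C_i}(\omega x_{i+1}+(1-\omega)x_{i-1})$. If $\dim\HH\geq2$, a criterion exists only for $\omega=1/2$. Two players joined by arcs in both directions have the same angle in every seating. Hence, on the line, a criterion exists for every $\omega$.
\end{example}

\begin{example}[a tournament]
Let $p=7$ and consider $x_i=P_{C_i}((x_{i-1}+x_{i-2}+x_{i-4})/3)$. No arc is reciprocated. In a seating, the directed triangle $j+1\to j+2\to j+4\to j+1$ lies in the half-circle $\theta_j+\co{0}{\pi}$, so its three angles coincide. As $j$ is arbitrary, every seating is constant, and a criterion exists on the line.
\end{example}

\begin{example}[minimax]
\label{ex:mm}
Let $\HH_1=\HH_2=\RR$ and $f_1(x)=-f_2(x)=x_1^2/2+x_1x_2-x_2^2/2$. Then $G$ is strongly monotone. Alternating best replies produce the loop $(1,1)$, $(-1,1)$, $(-1,-1)$, $(1,-1)$, $(1,1)$. By \eqref{e:strict}, a criterion would decrease at each step, so none exists.
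\end{example}

\section{Existence of criteria for nonlinear couplings}
\label{sec:nl}

We begin with full criteria. The proof uses closed paths of unilateral moves, as in \cite{Mond96}. A related passage from ordinal to cardinal potentials is known in mechanism design \cite{Jehi08}.

\begin{theorem}
\label{t:full}
In Problem~\ref{prob:1}, a full criterion exists if and only if there are numbers $\lambda_i>0$ and a differentiable function $F\colon\HHH\to\RR$ such that $\nabla F=(\lambda_iG_i)_{i\in I}$. In this case $F$ is convex and $\Psi(x,t)=F(x)+\sum_i\lambda_it_i$ is a full criterion.
\end{theorem}

\begin{proof}
Suppose that $\lambda$ and $F$ exist. Let $E$ be a product of finite-dimensional subspaces of the spaces $\HH_i$, define $\Lambda\colon E\to E\colon x\mapsto(\lambda_ix_i)_{i\in I}$, and let $F_\varepsilon$ be a mollification of $F|_E$. The operator $\Lambda^{-1}\nabla(F|_E)=P_E\circ G|_E$ is monotone, hence so is $\Lambda^{-1}\nabla F_\varepsilon$. Thus $\Lambda^{-1}\nabla^2F_\varepsilon(x)$ has no negative eigenvalue. It is similar to the symmetric operator $\Lambda^{-1/2}\nabla^2F_\varepsilon(x)\Lambda^{-1/2}$, so $F_\varepsilon$ is convex. Letting $\varepsilon\downarrow0$ and varying $E$ shows that $F$ is convex. Therefore $x$ minimizes $F(x)+\sum_i\lambda_i\varphi_i(x_i)$ if and only if $0\in\lambda_i(G_ix+\partial\varphi_i(x_i))$ for every $i$, that is, $x\in\Nash(\varphi)$.

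Conversely, let $\Psi$ be a full criterion. We claim that, if $(x,t)$ and $(y,s)$ agree in all components other than those of player $i$, then
\begin{equation}
\label{e:move}
s_i+f_i(y)<t_i+f_i(x)\quad\Rightarrow\quad\Psi(y,s)<\Psi(x,t).
\end{equation}
We may assume that $x_i\neq y_i$, since otherwise we can pass through a third pair with a different $i$th strategy and an intermediate value of $t_i+f_i$. Set $\eta=t_i+f_i(x)-s_i-f_i(y)>0$ and $h(\tau)=f_i(x+\tau(y-x))$. For $0\leq k\leq n$, set
\begin{equation}
x^k=x+\frac kn(y-x)\quad\text{and}\quad
t^k=t+\Big(h(0)-h\Big(\frac kn\Big)-\frac{k\eta}{n}\Big)e_i.
\end{equation}
Fix $k<n$. Let $\varphi_i$ have domain $[x_i^k,x_i^{k+1}]$ and be affine there, with end values $t_i^k$ and $t_i^{k+1}$. For $j\neq i$, let $\varphi_j$ have domain $\{x_j\}$ and value $t_j$. As a function of $\tau\in[k/n,(k+1)/n]$, the loss of player $i$ has derivative
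\begin{equation}
h'(\tau)-n\Big(h\Big(\frac{k+1}n\Big)-h\Big(\frac kn\Big)\Big)-\eta.
\end{equation}
Since $h'$ is uniformly continuous on $[0,1]$, this is negative for all $k$ and $\tau$ once $n$ is large. Then $\Nash(\varphi)=\{x^{k+1}\}$, so $\Psi(x^{k+1},t^{k+1})<\Psi(x^k,t^k)$. This proves \eqref{e:move}.

A \emph{path} is a finite sequence $(x^k)$ of profiles in which step $k$ alters only the strategy of one player $i_k$. Its \emph{cost} is the vector $\sum_k(f_{i_k}(x^k)-f_{i_k}(x^{k-1}))e_{i_k}$. Costs add under concatenation and change sign under reversal, so the costs of the paths from $0$ to $0$ form a subgroup of $\RR^p$. Each term of a cost is an integral of $G$ along a segment. Hence, when a path is multiplied by $\tau\in[0,1]$, its cost depends continuously on $\tau$, and the subgroup is connected. Its closure $V$ is a closed connected subgroup, thus a vector subspace.

Set $\psi=\Psi(0,\,\cdot\,)$. By \eqref{e:move}, $\psi$ is strictly increasing in each variable. Moreover,
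\begin{equation}
\label{e:hol}
\big[\,c\in V\;\text{ and }\;(\forall i\in I)\;\;s_i+c_i<t_i\,\big]
\quad\Rightarrow\quad\psi(s)<\psi(t).
\end{equation}
To see this, we may assume by density that $c$ is the cost of a path from $0$ to $0$. Start at $(0,t)$ and follow the path, subtracting $f_{i_k}(x^k)-f_{i_k}(x^{k-1})+\varepsilon$ from $t_{i_k}$ at step $k$. By \eqref{e:move}, $\Psi$ decreases. For small $\varepsilon>0$ we end at a pair $(0,t')$ with $t_i'>s_i$ for every $i$, which gives \eqref{e:hol}.

Suppose that $V$ contains a nonzero vector $c\geq0$. Applying \eqref{e:hol} to $-c$ yields
\begin{equation}
\psi(r\one)<\psi(r\one+c)<\psi(r'\one)\quad\text{for all real }r<r'.
\end{equation}
This produces uncountably many disjoint nonempty open intervals, which is impossible. By Stiemke's theorem of the alternative, $V$ is therefore orthogonal to a vector $\lambda$ with strictly positive entries. Set $F(x)=\scal{\lambda}{c}$, where $c$ is the cost of any path from $0$ to $x$. Then $F$ is well defined and has the continuous partial gradients $\lambda_iG_i$.
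\end{proof}

When the individual terms are only constraints, no symmetry of this kind is necessary.

\begin{theorem}
\label{t:coop}
In Problem~\ref{prob:1}, suppose that $\HHH=\RR^p$, that $G$ is strongly monotone, and that $G_ix$ is nonincreasing in $x_j$ whenever $j\neq i$. Then a continuous criterion exists.
\end{theorem}

\begin{proof}
Let $\alpha>0$ be a constant of strong monotonicity, and let $(Bx)_i$ be the unique zero of $G_i(\,\cdot\,;x_{\smallsetminus i})$. The map $B$ is continuous and order preserving, and $G_ix$ has the sign of $x_i-(Bx)_i$. Write $x\preccurlyeq y$ if there is a pair $(l,u)$ of vectors, called a certificate, such that
\begin{equation}
\label{e:cert}
\begin{cases}
x\vee y\leq u\leq y\vee Bu,&x\leq l\vee Bu,\\
x\wedge y\geq l\geq y\wedge Bl,&x\geq u\wedge Bl.
\end{cases}
\end{equation}
We show that $\preccurlyeq$ is a partial order with closed graph. The pair $(x,x)$ certifies $x\preccurlyeq x$. In \eqref{e:cert}, $u_i>y_i$ implies $G_iu\leq0$. Hence $\scal{u-y}{Gu}\leq0$, and so $\alpha\|u-y\|\leq\|Gy\|$. The same bound holds for $l$, and closedness follows by extracting convergent subsequences of certificates.

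Let $(l,u)$ certify $x\preccurlyeq y$ and let $(l',u')$ certify $y\preccurlyeq z$. Set $l''=l\wedge l'$, $u''=u\vee u'$, and $b=Bu''$. From $y\leq u'\leq z\vee b$ and $u\leq y\vee b$ we get $u''\leq z\vee b$. From $l\leq y\leq l'\vee b$ we get
\begin{equation}
x\leq l\vee b=(l\vee b)\wedge(l'\vee b)=l''\vee b.
\end{equation}
The second line of \eqref{e:cert} is handled symmetrically, so $(l'',u'')$ certifies $x\preccurlyeq z$. If in addition $z=x$, then $u''\leq l''\vee Bu''$ and $l''\geq u''\wedge Bl''$. Thus $l_i''<u_i''$ implies $G_iu''\leq0\leq G_il''$, and therefore $\scal{u''-l''}{Gu''-Gl''}\leq0$. It follows that $l''=u''$ and $x=y$.

By Levin's theorem \cite{Levi83}, for every partial order on $\RR^p$ with closed graph there is a continuous function $\Phi$ such that $\Phi(x)<\Phi(y)$ whenever $x\preccurlyeq y$ and $x\neq y$. Let $C$ be a box. As $G$ is continuous and strongly monotone, $\Nash(C)$ is a singleton $\{x\}$. Take $y\in C$ and set $l=x\wedge y$ and $u=x\vee y$. By \eqref{e:vi}, $x_i>y_i$ implies $x_i\leq(Bx)_i\leq(Bu)_i$, and $x_i<y_i$ implies $x_i\geq(Bx)_i\geq(Bl)_i$. Hence \eqref{e:cert} holds, and $\Argmin_C\Phi=\{x\}$.
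\end{proof}

\begin{remark}
Example~\ref{ex:mm} shows that the sign condition cannot be omitted from Theorem~\ref{t:coop}. Example~\ref{ex:cyc} with $\omega=1$ shows that strong monotonicity cannot be replaced by monotonicity.
\end{remark}

\section{Classification of networks}
\label{sec:net}

We work in the setting of Example~\ref{ex:net}. When $\HH=\RR$, the unconstrained best reply of player $i$ is the linear map $R_i\colon x\mapsto x-(Mx)_ie_i$. A \emph{reply sequence} is a sequence $x^n=R_{i_n}x^{n-1}$, where $x^0\in\RR^p$ and the players $i_n$ are arbitrary. Its \emph{length} is $\sum_n\|x^n-x^{n-1}\|$.

\begin{theorem}
\label{t:main}
For the networks of Example~\ref{ex:net}, the following hold.
\begin{enumerate}
\item
\label{t:i}
If $\dim\HH\geq2$, a criterion exists if and only if the network is reversible.
\item
\label{t:ii}
If $\HH=\RR$, the following are equivalent:
\begin{enumerate}[label={\rm[\alph*]},ref={\rm[\alph*]}]
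\item\label{a} A criterion exists.
\item\label{b} Some seminorm on $\RR^p$ is a criterion.
\item\label{c} No critical class is circular.
\item\label{d} Every reply sequence converges.
\end{enumerate}
\item
\label{t:iii}
If $\HH=\RR$, deciding whether a rational irreducible stochastic matrix $W$ with zero diagonal admits a criterion is coNP-complete.
\end{enumerate}
\end{theorem}

Three consequences deserve mention.
\begin{itemize}
\item
\textbf{Dimension:}
By Theorem~\ref{t:full}, a network has a full criterion exactly when it is reversible. The two questions in Problem~\ref{prob:1} thus have the same answer for networks if $\dim\HH\geq2$, but not on the line.
\item
\textbf{Regularity:}
In every dimension, a network that has a criterion has a continuous convex one.
\item
\textbf{Weights:}
For an irreducible stochastic matrix, the answer on the line depends only on which weights are nonzero.
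\end{itemize}

The proof of \ref{t:ii} rests on four propositions, in which $\HH=\RR$. Call $J\subset I$ \emph{stable} if $W_J$ has spectral radius less than $1$. In this case $M_J^{-1}=\sum_{n\geq0}W_J^n$, and we let $R_Jx$ be the unique $y\in x+\RR^J$ such that $My$ vanishes on $J$. Thus $R_J$ is a nonnegative matrix, $R_{\{i\}}=R_i$, and $\Nash(x+\RR^J)=\{R_Jx\}$.

The matrix of a word $(i_1,\ldots,i_m)$ is $R_{i_m}\cdots R_{i_1}$. A word with letters in $J$ is cut, from left to right, into \emph{rounds} and a remainder. Each round is the shortest block that contains every element of $J$, and the remainder, which may be empty, misses some element of $J$.

\begin{proposition}
\label{p:basic}
The following hold.
\begin{enumerate}
\item
\label{p:bi}
No arc joins a critical class to its complement. The players that belong to no critical class form a stable set $I_0$.
\item
\label{p:bii}
Let $J$ be stable and set $\nu=(M_J^\top)^{-1}\one$. A reply sequence that uses only players in $J$ has length at most $\sum_{j\in J}\nu_j|(Mx^0)_j|$.
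\item
\label{p:biii}
Let $J$ be stable and let $(A_n)$ be matrices of words with letters in $J$ whose numbers of rounds tend to infinity. Then $A_n\to R_J$.
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{p:bi}: Let $K$ be the diagonal matrix with entries $\kappa_i$. By \eqref{e:mon}, $Q=KM+M^\top K$ is positive semidefinite. Let $J$ be a class, let $\rho$ be the spectral radius of $W_J$, and let $v\in\RR^J$ be a Perron vector of $W_J$. Then $\scal{v}{Qv}=2(1-\rho)\sum_i\kappa_iv_i^2$, so $\rho\leq1$. If $\rho=1$, then $Qv=0$. For $k\notin J$ this reads $\sum_{j\in J}(\kappa_k\omega_{kj}+\kappa_j\omega_{jk})v_j=0$, so all these weights vanish. Finally, the spectral radius of $W_{I_0}$ is the largest of those of its classes.

\ref{p:bii}: Set $N_J(x)=\sum_{j\in J}\nu_j|(Mx)_j|$ and let $i\in J$. Applying $R_i$ sets $(Mx)_i$ to zero and adds $\omega_{ji}(Mx)_i$ to $(Mx)_j$ for $j\neq i$. Since $\nu\geq0$ and $\nu_i-\sum_{j\in J}\nu_j\omega_{ji}=1$, we get $N_J(R_ix)\leq N_J(x)-\|R_ix-x\|$. Now sum along the sequence.

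\ref{p:biii}: We use the weighted norm argument of \cite{Chaz69}. Set $w=M_J^{-1}\one\geq\one$, so that $W_Jw=w-\one\leq\rho w$ for some $\rho<1$. Equip $\RR^J$ with the norm $|v|_w=\max_{j\in J}|v_j|/w_j$. For $i\in J$, the map $R_i$ changes only $v_i$, and $|(R_iv)_i|\leq\rho w_i|v|_w$. So $R_i$ is nonexpansive on $\RR^J$ and each round contracts by the factor $\rho$. Since $R_iR_J=R_J$ and $x-R_Jx\in\RR^J$, we obtain $A_nx-R_Jx=A_n(x-R_Jx)\to0$.
\end{proof}

The next result turns a property of unilateral replies into minimality over every box.

\begin{proposition}
\label{p:semi}
Let $N$ be a seminorm on $\RR^p$ that vanishes on $\ker M$ and satisfies $N(R_ix)<N(x)$ whenever $(Mx)_i\neq0$. Then $N$ is a criterion.
\end{proposition}

\begin{proof}
Let $C$ be a box. If $x\in C\smallsetminus\Nash(C)$, then \eqref{e:vi} provides $i\in I$ and $\tau\in\oo01$ such that $(Mx)_i\neq0$ and $(1-\tau)x+\tau R_ix\in C$. By convexity, $N$ is smaller at this point than at $x$.

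Now let $x\in\Nash(C)$ and set $J=\{i\in I\mid(Mx)_i=0\}$. A seminorm on $\RR^p$ attains its infimum on every affine subspace, so let $z$ minimize $N$ on $x+\RR^J$. By hypothesis, $Mz$ vanishes on $J$. Thus $v=z-x$ lies in $\RR^J$ and $Mv$ vanishes on $J$. By Proposition~\ref{p:basic}\ref{p:bi}, $M$ is block diagonal, the blocks being $I_0$ and the critical classes. On a block contained in $J$, $Mv$ vanishes. Any other block meets $J$ in an empty or stable set, so $v$ vanishes on that block. Hence $Mv=0$ and $N(x)=N(z)$.

Consequently, $x$ minimizes $N$ on $x+\RR^J$, and there exists $\xi\in\partial N(x)$ that vanishes on $J$. For $i\notin J$,
\begin{equation}
-\xi_i(Mx)_i=\scal{R_ix-x}{\xi}\leq N(R_ix)-N(x)<0.
\end{equation}
Thus each $\xi_i$ has the sign of $(Mx)_i$. By \eqref{e:vi}, $N(y)-N(x)\geq\sum_i\xi_i(y_i-x_i)\geq0$ for every $y\in C$.
\end{proof}

In the next two propositions, $W$ is irreducible and stochastic. Every nonempty proper subset $J$ of $I$ is then stable, and $R_J$ is stochastic. For $\varnothing\neq J\subset I$, let $\mathcal P_J$ be the set of finite products $R_{J_m}\cdots R_{J_1}$ in which $J_1,\ldots,J_m$ are nonempty proper subsets of $I$ with union $J$.

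\begin{proposition}
\label{p:seat}
Let $W$ be irreducible and stochastic. If some matrix in $\mathcal P_I$ has a nonconstant fixed vector, then $I$ is circular.
\end{proposition}

\begin{proof}
The hypothesis yields $m$-periodic sequences $(J_n)_{n\in\ZZ}$ and $(x^n)_{n\in\ZZ}$ such that $x^n=R_{J_n}x^{n-1}$, the sets $J_n\neq I$ cover $I$, and $x^0$ is nonconstant. Set $d^n=x^n-x^{n-1}\in\RR^{J_n}$. If $n<n'$ are consecutive times at which $i\in J_n$, then $(Mx^n)_i=(Mx^{n'})_i=0$, and hence
\begin{equation}
\label{e:incr}
d_i^{n'}=x_i^{n'}-x_i^n=\sum_{j\in I}\;\sum_{n<r\leq n'}\omega_{ij}d_j^r.
\end{equation}
Summing absolute values over a period, we find that the numbers $v_i=\sum_{r=1}^m|d_i^r|$ satisfy $v\leq Wv$. Pairing with the stationary distribution gives $v=Wv$. Therefore $v$ is constant, and no cancellation occurs in any of the sums \eqref{e:incr}. Moreover $v\neq0$, since otherwise $Mx^0=0$ and $x^0$ would be constant.

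Let $s_i(r)\in\{-1,1\}$ be the sign of the first nonzero term of $(d_i^n)_{n\geq r}$. The absence of cancellation in \eqref{e:incr} shows that
\begin{equation}
\label{e:sign}
\big[\,j\to i\;\text{ and }\;d_j^r\neq0\,\big]\quad\Rightarrow\quad s_i(r)=s_j(r).
\end{equation}
Call $r$ a \emph{turn} of $j$ if $s_j(r+1)\neq s_j(r)$. This forces $d_j^r\neq0$. Every player has turns, because its increments over a period sum to zero without all vanishing.

Let $j\to i$, and let $r<r'$ be consecutive turns of $j$. By \eqref{e:sign}, $s_i(r')=s_j(r')=-s_j(r)=-s_i(r)$, so $i$ has a turn in $\co{r}{r'}$. Thus $i$ has at least as many turns per period as $j$. By irreducibility these numbers are all equal, and so $i$ has exactly one turn in $\co{r}{r'}$.

Let $t_j\in\{0,\ldots,m-1\}$ be the first nonnegative turn of $j$, and set
\begin{equation}
\theta_j=\begin{cases}
\pi t_j/m,&\text{if }s_j(0)=1;\\
\pi t_j/m+\pi,&\text{if }s_j(0)=-1.
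\end{cases}
\end{equation}
Let $j\to i$. Then $s_i(t_j)=s_j(t_j)=s_j(0)$, and $i$ has at most one turn in $\co{0}{t_j}$. If it has none, then $t_i\geq t_j$ and $s_i(0)=s_j(0)$, so the gap is $\pi(t_i-t_j)/m$. If it has one, then $t_i<t_j$ and $s_i(0)=-s_j(0)$, so the gap is $\pi-\pi(t_j-t_i)/m$. Both values lie in $\co{0}{\pi}$, and $\theta$ is a seating. If $\theta$ were constant, all the $t_j$ would equal some $t$. Then no component of $d^t$ would vanish, contradicting $J_t\neq I$.
\end{proof}

\begin{proposition}
\label{p:length}
Let $W$ be irreducible and stochastic, and suppose that $I$ is not circular. Then there exists $\gamma>0$ such that every reply sequence has length at most $\gamma\osc x^0$.
\end{proposition}

\begin{proof}
Let $\mathcal W_J$ be the set of matrices of the words whose set of letters is exactly $J$. We first show, by induction on the size of $J$, that
\begin{equation}
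\label{e:clos}
\varnothing\neq J\neq I\quad\Rightarrow\quad\overline{\mathcal W_J}\subset\mathcal P_J.
\end{equation}
If $J=\{i\}$, then $\mathcal W_J=\{R_i\}$. Otherwise, let $\mathcal W_J\ni A_n\to A$ and choose a word for each $A_n$. If the numbers of rounds are unbounded, Proposition~\ref{p:basic}\ref{p:biii} gives $A=R_J$. Suppose that they are bounded. The matrix of a round with last letter $i$ lies in $R_i\mathcal W_{J\smallsetminus\{i\}}$. Along a subsequence, the number of rounds, their last letters, and the set of letters of the remainder do not depend on $n$, and each of the corresponding stochastic factors converges. There is at least one round, so the induction hypothesis yields $A\in\mathcal P_J$.

By \eqref{e:clos}, the compact set $\mathcal R=\bigcup_{i\in I}R_i\overline{\mathcal W_{I\smallsetminus\{i\}}}$ is contained in $\mathcal P_I$. It contains the matrix of every round of $I$. Set $q=3^p$. We claim that
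\begin{equation}
\label{e:scr}
(\forall A_1,\ldots,A_q\in\mathcal R)\quad\delta(A_1\cdots A_q)>0.
\end{equation}
We use a pigeonhole argument of the kind introduced in \cite{Wolf63}. Suppose that rows $a$ and $b$ of $A_1\cdots A_q$ have disjoint supports. For $0\leq k\leq q$, let $S_k$ and $T_k$ be the supports of rows $a$ and $b$ of $A_1\cdots A_k$. These sets are nonempty. They are disjoint, because a common element at one stage produces one at the next. Hence $(S_k,T_k)=(S_l,T_l)$ for some $k<l$. The rows of $A=A_{k+1}\cdots A_l\in\mathcal P_I$ indexed by $S_k$ are supported in $S_k$, and likewise for $T_k$. So the iterates under $A$ of the characteristic vector of $S_k$ increase to a fixed vector that equals $1$ on $S_k$ and $0$ on $T_k$. This contradicts Proposition~\ref{p:seat}, and \eqref{e:scr} follows.

By compactness, the quantity in \eqref{e:scr} is bounded below by some $\delta_0\in\oo01$. Cut a finite reply sequence into rounds of $I$ and a remainder. By \eqref{e:dob}, the oscillation never increases, and any $q$ consecutive rounds multiply it by at most $1-\delta_0$. Apart from its last step, each piece uses only a proper subset of $I$. Since $|(Mx)_i|\leq\osc x$, Proposition~\ref{p:basic}\ref{p:bii} provides $\beta>0$, depending only on $W$, such that the length of each piece is at most $\beta$ times the oscillation of its first point. Summing gives the result with $\gamma=\beta q/\delta_0$.
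\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\ref{t:i}: Suppose that the network is reversible. The function $F(x)=\frac12\sum_i\lambda_i\scal{x_i}{(Mx)_i}$ has gradient $(\lambda_i\kappa_i^{-1}G_i)_{i\in I}$, so it is a criterion by Theorem~\ref{t:full}.

Conversely, let $\Phi$ be a criterion. We first exclude the case $\omega_{ij}>0=\omega_{ji}$ by the argument of \cite[Theorem~2.3]{Bail12}. Let $\phi(a,b)$ be the value of $\Phi$ at the profile with $x_i=a$, $x_j=b$, and zeros elsewhere. On every nonempty closed convex set $D\subset\HH$, the function $\phi(a,\,\cdot\,)$ attains its infimum at $P_D0$. By \cite[Theorem~2.1(iii)]{Bail12}, when $\dim\HH\geq2$, a function with this property is constant on all but countably many spheres centered at $0$. Take a unit vector $e$ and a radius $\rho>1/\omega_{ij}$ that is not exceptional for $a=\pm e$. Using \eqref{e:strict} with $C_i=[-e,e]$ and $C_j=\{\pm\rho e\}$, we reach the contradiction
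\begin{equation}
\phi(e,\rho e)<\phi(-e,\rho e)=\phi(-e,-\rho e)<\phi(e,-\rho e)=\phi(e,\rho e).
\end{equation}

Thus every arc is reciprocated. To a closed walk $(i_0,\ldots,i_m)$ attach the ratio $\prod_k\omega_{i_ki_{k+1}}/\omega_{i_{k+1}i_k}$. If all ratios equal $1$, the relations $\lambda_j=\lambda_i\omega_{ij}/\omega_{ji}$ can be solved on each class, and the network is reversible. Otherwise, take a shortest closed walk whose ratio differs from $1$. It is a chordless cycle of length $m\geq3$, since a repeated vertex or a chord would split it into two shorter closed walks whose ratios multiply to its own. Label its vertices $1,\ldots,m$ modulo $m$ so that $\prod_i\omega_{i,i+1}/\omega_{i,i-1}=\sigma^m$ with $\sigma>1$. There are then numbers $d_i>0$ such that $\omega_{i,i+1}d_i=\sigma\omega_{i,i-1}d_{i-1}$ for every $i$ modulo $m$.

Fix an oriented plane in $\HH$. For $1\leq i\leq m-1$, choose $z_i$ in this plane with polar angle $\pi i/m$, adjusting the norms successively so that $\det(z_i,z_{i+1})=d_i$ for $i\leq m-2$. Since $z_1$ and $z_{m-1}$ are linearly independent, there is a point $z_m$ of the plane with $\det(z_{m-1},z_m)=d_{m-1}$ and $\det(z_m,z_1)=d_m$. Set $z_i=0$ for the other players. As the cycle has no chord,
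\begin{equation}
\det\big(z_i,(Mz)_i\big)=\omega_{i,i-1}d_{i-1}-\omega_{i,i+1}d_i<0
\quad\text{for }1\leq i\leq m.
\end{equation}
Let $T_\tau$ be the rotation of the plane by the angle $\tau$, acting on profiles componentwise. It commutes with $M$, and $\scal{T_\tau u-u}{v}=\tau\det(u,v)+O(\tau^2)$. Hence, for $\tau=2\pi/n$ with $n$ large and for $1\leq i\leq m$,
\begin{equation}
\begin{cases}
\scal{T_\tau z_i-z_i}{(Mz)_i}<0\\
\scal{z_i-T_\tau z_i}{(MT_\tau z)_i}=\scal{T_{-\tau}z_i-z_i}{(Mz)_i}>0.
\end{cases}
\end{equation}
By \eqref{e:vi}, in the box with sides $[z_i,T_\tau z_i]$, the profile $T_\tau z$ is an equilibrium and $z$ is not. So $\Phi(T_\tau z)<\Phi(z)$. The same holds for every rotation of $z$, and $n$ steps give $\Phi(z)<\Phi(z)$. The network is therefore reversible.

\medskip
\ref{t:ii}: By Proposition~\ref{p:basic}\ref{p:bi}, the game splits into independent games on $I_0$ and on the critical classes. On a critical class with Perron vector $v$, the substitution $x_i=v_i\widetilde x_i$ replaces the weights with the stochastic weights $\omega_{ij}v_j/v_i$. It preserves arcs, boxes, equilibria, and reply sequences, and it changes lengths by bounded factors.

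Assume \ref{c}, and let $N(x)$ be the supremum of the lengths of the reply sequences that start at $x$. This is finite by Propositions~\ref{p:basic}\ref{p:bii} and~\ref{p:length}, which proves \ref{d}. As a finite supremum of seminorms, $N$ is a seminorm. It vanishes on $\ker M$ and satisfies $N(R_ix)+|(Mx)_i|\leq N(x)$. Proposition~\ref{p:semi} gives \ref{b}, and \ref{b} implies \ref{a}.

Now assume that \ref{c} fails. We show that \ref{a} and \ref{d} fail. After fixing the other players at $0$ and rescaling, we may suppose that $W$ is irreducible and stochastic and that $\theta$ is a nonconstant seating of $I$. Define a periodic step function $y\colon\RR\to\{-1,1\}^p$ by
\begin{equation}
y_i(t)=1\quad\Leftrightarrow\quad t-\theta_i\in\co{0}{\pi}\pmod{2\pi}.
\end{equation}
At a jump time $t$, the components that change form the set $J=\{i\in I\mid t-\theta_i\in\pi\ZZ\}$. An arc within $J$ has gap $0$. As the graph is strongly connected and $\theta$ is nonconstant, $J\neq I$. If $i\in J$ and $j\to i$, then $t-\theta_j=(t-\theta_i)+(\theta_i-\theta_j)$ shows that $y_j(t)=y_i(t)$. So $My(t)$ vanishes on $J$, that is,
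\begin{equation}
y(t)=R_Jy(t^-)\neq y(t^-).
\end{equation}
By \eqref{e:strict}, a criterion would decrease strictly at every jump, contrary to periodicity. Thus \ref{a} fails. Next, by Proposition~\ref{p:basic}\ref{p:biii}, the matrix $R_J$ of the $n$th jump after time $0$ lies within $2^{-n-1}$ of the matrix of a word, in the $\ell^\infty$ operator norm. Apply these words successively to $y(0)$. Stochastic matrices are nonexpansive in $\ell^\infty$, so the resulting reply sequence passes within $1/2$ of each successive value of $y$. It does not converge, and \ref{d} fails.

\medskip
\ref{t:iii}: By \ref{t:ii}, we must show that circularity of a strongly connected loopless graph is NP-complete, since every such graph carries a rational stochastic matrix. Write $\theta_i=\phi_i+\pi\epsilon_i$ with $\phi_i\in\co{0}{\pi}$ and $\epsilon_i\in\{0,1\}$. The gap of $j\to i$ is less than $\pi$ exactly when $\epsilon_i=\epsilon_j$ and $\phi_i\geq\phi_j$, or $\epsilon_i\neq\epsilon_j$ and $\phi_i<\phi_j$. Only the order of the numbers $\phi_i$ matters, so the angles can be taken to be multiples of $\pi/p$. Hence circularity is in NP.

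For hardness we use the cyclic ordering problem, which is NP-complete \cite{Gali77}. Given a nonempty list of ordered triples of distinct symbols, it asks whether the symbols can be placed at distinct points of a circle so that every triple is in counterclockwise order. By a small perturbation, it is enough to require distinctness within each triple.

Take as vertices the symbols that occur in the list. For each triple $(a,b,c)$, add three vertices $a',b',c'$ and the nine \emph{primary} arcs
\begin{equation}
a\to a'\to b\to b'\to c\to c'\to a\quad\text{and}\quad a'\to b'\to c'\to a'.
\end{equation}
Suppose that their gaps lie in $\oo{0}{\pi}$. Then the gaps of the triangle sum to $2\pi$, and each of them is the sum of two consecutive gaps of the hexagon. So the hexagon winds once, and $a,b,c$ are distinct and in counterclockwise order. Conversely, if $a,b,c$ are so placed, putting $a',b',c'$ at the midpoints of the three circular intervals between them gives nine gaps in $\oo{0}{\pi}$.

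Add two further vertices $o$ and $o'$. For each primary arc $u\to u'$, add six vertices $z_2,\ldots,z_7$, set $(z_0,z_1,z_8,z_9)=(o,o',u,u')$, and include the triangles
\begin{equation}
\label{e:chain}
z_k\to z_{k+1}\to z_{k+2}\to z_k\quad\text{for }0\leq k\leq7.
\end{equation}
The resulting graph is loopless, strongly connected, and of linear size. In a seating, the gaps of a directed triangle sum to $0$ or $2\pi$, so they are all zero or all positive. Every arc lies in one of the triangles \eqref{e:chain}, consecutive triangles share an arc, and all the chains contain $o\to o'$. In a nonconstant seating all gaps are therefore positive, and the cyclic ordering instance has a solution.

Conversely, start from a solution, place the primed vertices of the triples at the midpoints, and give $o\to o'$ the gap $\pi/2$. In one chain, let $g_k$ be the gap of $z_k\to z_{k+1}$. The gaps $g_0,g_8\in\oo{0}{\pi}$ are prescribed, and so is $g_1+\cdots+g_7$ modulo $2\pi$. Choose $g_1,g_7\in\oo{\pi/2}{\pi}$ such that $g_0+g_1>\pi$ and $g_7+g_8>\pi$. As the common value of $g_2=\cdots=g_6$ runs through $\oo{\pi/2}{\pi}$, their sum covers an interval of length $5\pi/2$, so the prescribed total is attained. Each arc $z_{k+2}\to z_k$ then has gap $2\pi-g_k-g_{k+1}\in\oo{0}{\pi}$. We have constructed a nonconstant seating.
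\end{proof}

\begin{remark}
The equivalence of \ref{c} and \ref{d} identifies the irreducible stochastic matrices with zero diagonal for which averaging one coordinate at a time converges under every order of updates. For arbitrary finite sets of stochastic matrices, a combinatorial test for consensus and an NP-hardness result are given in \cite{Blon14}. The use of total trajectory length as a Lyapunov function comes from the theory of convergent matrix products \cite{Vlad00}. Seatings with positive gaps are related to completions of oriented graphs to locally transitive tournaments, whose complexity is studied in \cite{Bang18}.
\end{remark}

\begin{remark}
Theorem~\ref{t:full} settles the existence of full criteria for every coupling in Problem~\ref{prob:1}. For criteria, the classification is complete for the networks of Example~\ref{ex:net}, while for other couplings Theorems~\ref{t:full} and~\ref{t:coop} provide only sufficient conditions.
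\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{Bail12}
J.-B. Baillon, P. L. Combettes, and R. Cominetti,
There is no variational characterization of the cycles in the method of periodic projections,
\emph{J. Funct. Anal.}, vol. 262, pp. 400--408, 2012.

\bibitem{Bang18}
J. Bang-Jensen, J. Huang, and X. Zhu,
Completing orientations of partially oriented graphs,
\emph{J. Graph Theory}, vol. 87, pp. 285--304, 2018.

\bibitem{Livre1}
H. H. Bauschke and P. L. Combettes,
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed.
Springer, New York, 2017.

\bibitem{Baye23}
P. Bayer, G. Kozics, and N. G. Sz\H{o}ke,
Best-response dynamics in directed network games,
\emph{J. Econom. Theory}, vol. 213, 2023. arXiv:2101.03863.

\bibitem{Blon14}
V. D. Blondel and A. Olshevsky,
How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard,
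\emph{SIAM J. Control Optim.}, vol. 52, pp. 2707--2726, 2014.

\bibitem{Bui22}
M. N. B\`ui and P. L. Combettes,
Analysis and numerical solution of a modular convex Nash equilibrium problem,
arXiv:2111.01781, 2021.

\bibitem{Chaz69}
D. Chazan and W. Miranker,
Chaotic relaxation,
\emph{Linear Algebra Appl.}, vol. 2, pp. 199--222, 1969.

\bibitem{Ewer20}
C. Ewerhart,
Ordinal potentials in smooth games,
\emph{Econom. Theory}, vol. 70, pp. 1069--1100, 2020.

\bibitem{Gali77}
Z. Galil and N. Megiddo,
Cyclic ordering is NP-complete,
\emph{Theoret. Comput. Sci.}, vol. 5, pp. 179--182, 1977.

\bibitem{Heus09}
A. von Heusinger and C. Kanzow,
Optimization reformulations of the generalized Nash equilibrium problem using Nikaido--Isoda-type functions,
\emph{Comput. Optim. Appl.}, vol. 43, pp. 353--377, 2009.

\bibitem{Jehi08}
P. Jehiel, M. Meyer-ter-Vehn, and B. Moldovanu,
Ex-post implementation and preference aggregation via potentials,
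\emph{Econom. Theory}, vol. 37, pp. 469--490, 2008.

\bibitem{Levi83}
V. L. Levin,
A continuous utility theorem for closed preorders on a $\sigma$-compact metrizable space,
\emph{Soviet Math. Dokl.}, vol. 28, pp. 715--718, 1983.

\bibitem{Mond96}
D. Monderer and L. S. Shapley,
Potential games,
\emph{Games Econom. Behav.}, vol. 14, pp. 124--143, 1996.

\bibitem{Vlad00}
A. Vladimirov, L. Elsner, and W.-J. Beyn,
Stability and paracontractivity of discrete linear inclusions,
\emph{Linear Algebra Appl.}, vol. 312, pp. 125--134, 2000.

\bibitem{Wolf63}
J. Wolfowitz,
Products of indecomposable, aperiodic, stochastic matrices,
\emph{Proc. Amer. Math. Soc.}, vol. 14, pp. 733--737, 1963.

\end{thebibliography}

\end{document}
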